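\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Controller order in discounted $H_\infty$ control]{Sharp bounds on the controller order in discounted $H_\infty$ control of plants with bounded states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth nonnegative stabilizing solution of the discounted Hamilton-Jacobi-Isaacs (HJI) equation yields a static $H_\infty$ controller. We study how many internal states a controller may need when no such solution is available. For a discount factor $0<\alpha\le1$, let $\gamma_r(\alpha)$ be the best $L_2$-gain of a locally Lipschitz state feedback with $r$ internal states. Let $\gamma_c(\alpha)$ be the best gain of a continuous causal controller with unlimited memory. First, for every smooth control-affine plant with stabilizable linearization and bounded reachable set, we prove
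\[
\gamma_r(\alpha)^2\le C\bigl(1+\gamma_c(\alpha)^2\bigr)\Bigl(1+\frac1{\alpha\log(r+2)}\Bigr),
\]
where $C$ depends only on the plant. Secondly, we construct a polynomial plant in this class, with $13$ states and a scalar control, for which $\gamma_c$ is bounded and the reverse inequality holds, with another constant, for all $r$ and $\alpha$. For this plant, static feedback loses a factor of order $\alpha^{-1/2}$, and any fixed, sufficiently large gain requires $\exp(\Theta(1/\alpha))$ controller states as $\alpha\to0$. In particular, the gain guarantee of the stable manifold method does not extend to plants whose HJI equation has no $C^1$ solution.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Nonlinear $H_\infty$ control seeks a feedback that keeps the $L_2$-gain from the disturbance to the performance output below a prescribed level $\gamma$. A smooth nonnegative solution of the Hamilton-Jacobi-Isaacs (HJI) equation that vanishes at the origin provides such a feedback \cite{vdS}. The same holds when the performance carries a discount $e^{-\alpha t}$ \cite{MLJ}. Near the equilibrium, the solution can be computed from the stable manifold of the characteristic system \cite{SvdS}.

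Chen, Wang and Zhou \cite{CWZ} develop the stable manifold method for the discounted problem. They approximate the manifold by a neural network with error $\eps$ and obtain a static feedback with gain $\gamma+O(\eps)$ \cite[Theorem 5.1]{CWZ}. They assume that the solution is differentiable on the whole working domain, and they point out that this may fail away from the equilibrium \cite[Remark 4.2]{CWZ}. We ask what can be guaranteed without that assumption. How much does a static network lose? If it is replaced by a recurrent one, how many internal states remove the loss?

For linear plants, dynamic state feedback is no better than static feedback \cite{KPR}. This extends to nonlinear plants under assumptions on a smooth storage function \cite{LD}. In general one has to work with viscosity solutions \cite{Sor}, and continuous strategies in a differential game can be strictly weaker than discontinuous ones \cite{BS,KS}. In optimal control without disturbances, smooth static feedback remains nearly optimal in an $L^p$ sense over initial states, under a Lyapunov-type hypothesis \cite{KV}. The closest obstruction for dynamic feedback that we have found in the literature is due to Belabbas and Ko \cite{BK}, who use the homology of loop spaces to obstruct global stabilization on manifolds by finite-dimensional controllers. These results do not relate the order of a controller to its discounted gain.

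\subsection{Main contributions}
We compare two quantities, defined precisely in Section \ref{s:pre}. The first is the best gain $\gamma_r(\alpha)$ of a locally Lipschitz state feedback of order $r$. The second is the best gain $\gamma_c(\alpha)$ of any controller that depends causally and continuously on the disturbance.

\begin{enumerate}
\item[(1)] For every smooth plant with stabilizable linearization and bounded reachable set, there is a constant $C$ such that
\begin{equation}\label{e:main}
\gamma_r(\alpha)^2\le C\bigl(1+\gamma_c(\alpha)^2\bigr)\Bigl(1+\frac1{\alpha\log(r+2)}\Bigr),\qquad r\ge0,\quad 0<\alpha\le1 .
\end{equation}
No solution of the HJI equation is needed. See Theorem \ref{t:upper}.

\item[(2)] The dependence on $r$ and $\alpha$ in \eqref{e:main} is optimal. For one fixed polynomial plant in this class, $\gamma_c$ is bounded and
\[
\gamma_r(\alpha)^2\asymp1+\frac1{\alpha\log(r+2)},\qquad r\ge0,\quad 0<\alpha\le1 .
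\]
See Theorem \ref{t:lower}. Thus, although the whole state is measured exactly, the order needed for a bounded gain is exponential in the effective horizon $1/\alpha$. The lower bound puts no limit on the Lipschitz constant of the controller or on the size of the networks that define it.

\item[(3)] This plant satisfies conditions $\mathbf{(C_1)}$--$\mathbf{(C_2)}$ of \cite{CWZ}. Nevertheless, every level $C<\gamma<c\alpha^{-1/2}$ is attained by a dynamic state feedback and by no locally Lipschitz static one. At these levels the HJI equation has no nonnegative $C^1$ solution, vanishing at the origin, on a neighborhood of the invariant box of the plant. See Corollary \ref{c:HJI}.
\end{enumerate}

The constants depend on the plant, and (2) is a worst-case statement. Boundedness of the reachable set cannot be omitted from (1), see Remark \ref{r:unbounded}.

The proof of (1) simulates a given controller on a copy of the plant. This is the control with a guide of Krasovskii and Subbotin \cite{KS}, combined with regularized input reconstruction in the spirit of \cite{OK}. We add a clock that stops when the signals are small, which makes the memory depend on energy rather than on elapsed time. The proof of (2) uses the fact that the index of a quadratic end-point map governs the topology of its path spaces, an idea developed for Carnot groups in \cite{AGL}. Our plant lets the disturbance test a form of index $N$ with energy only $O(\log N)$.

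\subsection{Outline}
Section \ref{s:pre} fixes the classes of controllers. Section \ref{s:upper} proves the upper bound. Section \ref{s:plant} introduces the polynomial plant, and Section \ref{s:lower} proves the lower bound and its consequence for the HJI equation.

\section{Discounted $L_2$-gain and controller order}\label{s:pre}
In this section, we give the definitions and two elementary lemmas. Consider
\begin{equation}\label{e:system}
\dot x=f(x)+g(x)u+k(x)d,\qquad x(0)=0,
\end{equation}
with state $x\in\R^n$, control $u$ and disturbance $d\in\R^l$. The maps $f,g,k$ are smooth on $\R^n$, and $f(0)=0$. The performance output is $z=(x,u)$. We use Euclidean norms, since positive-definite weights change all gains by at most a constant factor. Put $A=\frac{\partial f}{\partial x}(0)$ and $B=g(0)$. Our assumptions are:
\begin{enumerate}
\item[$\mathbf{(S)}$] $(A,B)$ is stabilizable.
\item[$\mathbf{(B)}$] There is $R$ such that, for all $u,d\in L^2_{\rm loc}[0,\infty)$, the solution of \eqref{e:system} exists for all $t\ge0$ and satisfies $|x(t)|\le R$.
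\end{enumerate}
Condition $\mathbf{(B)}$ holds, for example, if the state evolves on a compact submanifold or in an invariant box. We write $\|\cdot\|_t$ for the norm of $L^2[0,t]$. The letters $c,C$ denote positive constants that depend only on the plant.

\begin{definition}
A continuous causal controller is a map $K:d\mapsto u$ between the spaces $L^2_{\rm loc}[0,\infty)$ such that, for each $t$, the restriction of $Kd$ to $[0,t]$ depends only on that of $d$, and $d\mapsto\int_0^tKd$ is continuous on $L^2[0,t]$. It has gain at most $\gamma$ if
\begin{equation}\label{e:gain}
\int_0^Te^{-\alpha t}|z|^2dt\le\gamma^2\int_0^Te^{-\alpha t}|d|^2dt\qquad\text{for all $d$ and $T$.}
\end{equation}
The infimum of such $\gamma$ over all these controllers is denoted by $\gamma_c(\alpha)$.
\end{definition}

By causality, \eqref{e:gain} is equivalent to the inequality with $T=\infty$ used in \cite{CWZ}.

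\begin{definition}
A controller of order $r\ge0$ is a state feedback
\[
\dot\eta=F(x,\eta),\qquad u=G(x,\eta),\qquad \eta(0)=0\in\R^r,
\]
with $F,G$ locally Lipschitz, whose closed-loop solution exists on $[0,\infty)$ for every $d\in L^2_{\rm loc}$. The infimum of the gains of these controllers is denoted by $\gamma_r(\alpha)$.
\end{definition}

The network controllers of \cite{CWZ} have order $0$. A Lipschitz dependence on time costs one more state. Every controller of order $r$ is continuous and causal, so $\gamma_c\le\gamma_{r+1}\le\gamma_r$.

\begin{lemma}\label{l:weight}
Let $F_1,F_2\in L^1[0,T]$ satisfy $\int_0^tF_1\le\int_0^tF_2$ for all $t\le T$. If $\omega\ge0$ is Lipschitz and nonincreasing, then $\int_0^T\omega F_1\le\int_0^T\omega F_2$.
\end{lemma}
\begin{proof}
With $H(t)=\int_0^t(F_2-F_1)\ge0$, the difference is $\omega(T)H(T)-\int_0^T\dot\omega H\ge0$.
\end{proof}

\begin{lemma}\label{l:weak}
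Assume $\mathbf{(B)}$. If $(u_j,d_j)\to(u,d)$ weakly in $L^2[0,T]$, then the corresponding solutions of \eqref{e:system} converge uniformly on $[0,T]$.
\end{lemma}
\begin{proof}
The solutions are bounded and uniformly H\"older continuous. Since \eqref{e:system} is affine in the inputs, every uniform limit point solves the integral equation with input $(u,d)$. That solution is unique.
\end{proof}

\section{Approximation by controllers of finite order}\label{s:upper}
In this section, we assume $\mathbf{(S)}$ and $\mathbf{(B)}$ and prove \eqref{e:main}.

Choose $L$ with $A+BL$ Hurwitz, and take $u-Lx$ as the new control. This preserves $\mathbf{(B)}$, the order of a controller and, by Lemma \ref{l:weak}, the class of continuous causal controllers with finite gain. It changes gains by at most a constant factor. Hence we may assume that $A$ is Hurwitz. Let $P>0$ solve $A^TP+PA=-I$. For a sufficiently small $\delta>0$, depending only on the plant, every trajectory satisfies
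\begin{equation}\label{e:local}
\frac d{dt}x^TPx\le-\frac12|x|^2+C\bigl(|u|^2+|d|^2+\mathbf 1_{\{|x|>2\delta\}}\bigr).
\end{equation}

\subsection{Construction of the controller}
Fix a continuous causal controller $K$ with gain at most $\gamma$, where $\gamma\ge1$. Given an energy level $\Lambda\ge1$, set
\begin{equation}\label{e:param}
\eps=e^{-C_1\Lambda},\qquad h=\eps^2/\Lambda,\qquad M=\lceil C_0\Lambda/(\eps^2h)\rceil .
\end{equation}
The constants $C_0,C_1$ are chosen below. The constants $c,C$ in the proofs of Lemmas \ref{l:rec}--\ref{l:track} do not depend on them.

For $\xi=(\xi_0,\dots,\xi_M)\in(\R^l)^{M+1}$, let $\hat d_\xi$ equal $\xi_i$ on $[(i+1)h,(i+2)h)$ and $0$ elsewhere. Let $\hat u_\xi=K\hat d_\xi$, and let $\hat x_\xi$ be the resulting state. Extend these signals by $0$ to negative times, and put
\[
X(s,\xi)=\hat x_\xi(s),\qquad U(s,\xi)=\frac1h\int_{s-h}^s\hat u_\xi .
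\]
If $\xi^j\to\xi$, then $\hat u_{\xi^j}$ is bounded in $L^2_{\rm loc}$ by \eqref{e:gain}, and its primitives converge pointwise. So it converges weakly to $\hat u_\xi$. By Lemma \ref{l:weak}, $X$ and $U$ are continuous. Choose smooth maps $\tilde X,\tilde U$ with $|\tilde X-X|\le\eps$ and $|\tilde U-U|\le\eps$ everywhere.

Let $\chi(t)=\min\{1,\max\{t,0\}\}$ and $\psi_i(s)=h^{-1}\max\{1-|s/h-i|,0\}$. The controller has state $(o,s,\xi,q)$ and is given by
\begin{equation}\label{e:ctrl}
\begin{aligned}
\dot o&=f(x)+g(x)u+w,& w&=(x-o)/h,\\
\dot\xi_i&=\kappa\,\psi_i(s)\,\tilde d,&\tilde d&=\bigl(k(x)^Tk(x)+\eps^2I\bigr)^{-1}k(x)^Tw,\\
\dot s&=\kappa,&\kappa&=\chi\bigl((|\tilde X(s,\xi)|+|\tilde d|)/\eps-2\bigr),\\
\dot q&=|u|^2,& u&=\chi(\Lambda+1-q)\,\kappa\,\tilde U(s,\xi).
\end{aligned}
\end{equation}
Here $\tilde d$ estimates the disturbance, $\xi$ records it, $s$ is the time of the simulation, and $q$ limits the control energy. All maps are locally Lipschitz. The solution is global, because $x$ is bounded, $0\le\kappa\le1$, $q\le\Lambda+1$, and
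\begin{equation}\label{e:filter}
h\dot w=-w+k(x)d .
\end{equation}

The register $\xi_i$ is constant once $s\ge(i+1)h$, and only such registers affect $\hat d_\xi$ on $[0,s]$. By causality, a closed-loop run therefore determines signals $\hat d,\hat u,\hat x$ that agree on $[0,s(t)]$ with those of $\xi(t)$, for every $t$. Unless another argument is shown, they are evaluated at $s(t)$, and $U$ is evaluated at $(s(t),\xi(t))$. Write $\hat z=(\hat x,\hat u)$. The definition of $\kappa$ gives
\begin{equation}\label{e:clock}
|\hat x|+|\tilde d|\le4\eps\ \text{ if }\kappa<1,\qquad \eps^2\kappa\le2\kappa\bigl(|\hat x|^2+|\tilde d|^2\bigr).
\end{equation}
Finally, set
\[
\varrho=|d|^2+|u|^2+\kappa|\hat z|^2,\qquad t_*=\inf\Bigl\{t:\int_0^t\varrho=\Lambda\Bigr\}\in(0,\infty].
\]
For $t\le t_*$ we have $q\le\Lambda$, and hence $u=\kappa\tilde U$.

\subsection{Estimates up to time $t_*$}

\begin{lemma}\label{l:rec}
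For $t\le t_*$,
\[
\|\tilde d\|_t\le C\|d\|_t,\qquad\|w-k(x)\tilde d\|_t\le C\eps\|d\|_t,\qquad|hw(t)|\le C\eps .
\]
\end{lemma}
\begin{proof}
By \eqref{e:system} and $\mathbf{(B)}$, $|x(t')-x(t'')|\le C\sqrt{\Lambda|t'-t''|}$ on $[0,t_*]$. Let $E_h(t)=h^{-1}e^{-t/h}$ for $t\ge0$, and let $d_h=E_h*d$. By \eqref{e:filter}, $w=E_h*(k(x)d)$. Since $\int_0^\infty\sqrt tE_h\,dt\le\sqrt h$, Young's inequality gives
\[
\|w-k(x)d_h\|_t\le C\sqrt{\Lambda h}\,\|d\|_t=C\eps\|d\|_t,\qquad\|d_h\|_t\le\|d\|_t .
\]
Write $k=k(x)$ and $k^\#=(k^Tk+\eps^2I)^{-1}k^T$. The singular value decomposition shows that the matrices $k^\#k$ and $I-kk^\#$ have norm at most $1$, that $k^\#$ has norm at most $1/\eps$, and that $(I-kk^\#)k$ has norm at most $\eps$. Apply $k^\#$ and $I-kk^\#$ to $w=kd_h+(w-kd_h)$ to obtain the first two bounds. The Cauchy--Schwarz inequality gives $|hw|\le C\sqrt h\,\|d\|_t\le C\eps$.
\end{proof}

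By \eqref{e:clock} and Lemma \ref{l:rec}, $s(t)\le C_0\Lambda/\eps^2$ for $t\le t_*$, with $C_0$ depending only on the plant. We use this $C_0$ in \eqref{e:param}. Then $s(t)\le Mh$ for $t\le t_*$.

\begin{lemma}\label{l:store}
For $t\le t_*$,
\[
\int_0^t\kappa|\hat d|^2\le C\|d\|_t^2,\qquad\int_0^t\kappa|U|^2\le\int_0^t\kappa|\hat u|^2 ,
\]
and $W(t):=\int_0^t\kappa\,(U-\hat u,\ \tilde d-\hat d)$ satisfies $|W(t)|\le C\eps$.
\end{lemma}
\begin{proof}
Since $\int\psi_i\,ds\le1$, we have $|\xi_i(t)|^2\le\int_0^t\kappa\psi_i(s)|\tilde d|^2$. Multiply by $h$ and sum, using $\sum_ih\psi_i=1$ on $[0,Mh]$. With Lemma \ref{l:rec}, this proves the first bound. In the variable $s$, the signal $U$ is a backward moving average of $\hat u$. This proves the second bound, and shows that the first component of $W$ has norm at most $\int_{s(t)-h}^{s(t)}|\hat u(s')|ds'\le\sqrt{h\Lambda}=\eps$.

Let $\theta_i\in[0,1]$ be the fraction of $[(i+1)h,(i+2)h)$ that lies in $[0,s(t)]$. Then
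\[
\int_0^t\kappa\hat d=\sum_i\theta_ih\,\xi_i(t)=\int_0^t\kappa\Bigl(\sum_i\theta_ih\psi_i(s)\Bigr)\tilde d .
\]
The inner sum lies in $[0,1]$ and equals $1$ wherever $s\le s(t)-3h$. So the second component of $W$ has norm at most $\sqrt{3h}\,\|\tilde d\|_t\le C\eps$.
\end{proof}

\begin{lemma}\label{l:track}
If $\delta$ is small enough and $C_1$ is large enough, both depending only on the plant, then $4\eps<\delta$ and $|x-\hat x|\le\delta$ for $t\le t_*$.
\end{lemma}
\begin{proof}
Let $\Gamma=[g\ \ k]$, $\omega=(u,\tilde d)$ and $\hat\omega=\kappa(\hat u,\hat d)$. By \eqref{e:filter},
\[
\dot x=f(x)+\Gamma(x)\omega+h\dot w+(w-k(x)\tilde d),\qquad\frac d{dt}\hat x=\kappa f(\hat x)+\Gamma(\hat x)\hat\omega .
\]
Put $e=x-\hat x-hw-\Gamma(\hat x)W$. Then $e(0)=0$, $|x-\hat x-e|\le C\eps$, and
\begin{align*}
\dot e={}&f(x)-f(\hat x)+\bigl(\Gamma(x)-\Gamma(\hat x)\bigr)\omega+(w-k(x)\tilde d)-\Bigl(\frac d{dt}\Gamma(\hat x)\Bigr)W\\
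&+(1-\kappa)f(\hat x)+\Gamma(\hat x)(\omega-\hat\omega-\dot W).
\end{align*}
Since $\omega-\hat\omega-\dot W=(\kappa(\tilde U-U),(1-\kappa)\tilde d)$, the second line is $O(\eps)$ by \eqref{e:clock}. Define
\[
\phi=\kappa|\hat x|+|\omega|+|\hat\omega|+|w-k(x)\tilde d|/\eps .
\]
The preceding lemmas give $\int_0^{t_*}\phi^2\le C\Lambda$, and \eqref{e:clock} gives $|\hat x|\le\phi+4\eps$. Moreover,
\[
|f(x)-f(\hat x)-A(x-\hat x)|\le C(|\hat x|+|x-\hat x|)\,|x-\hat x| .
\]
It follows that
\[
|\dot e-Ae|\le C(|e|+\phi)|e|+C\eps(1+\phi).
\]
Let $Z=e^TPe+\eps^2$. If $\delta$ is small, then as long as $|e|\le\delta$,
\[
\dot Z\le-\tfrac12|e|^2+C\phi^2|e|^2+C\eps^2(1+\phi^2)\le(-c+C\phi^2)Z+C\eps^2 .
\]
Gronwall's inequality yields $Z\le C\eps^2\exp(C\Lambda)$, however long the time interval is. For large $C_1$, this gives $|e|\le\delta/2$ on any initial interval on which $|e|\le\delta$. By continuity, $|e|\le\delta/2$ up to $t_*$. Increasing $C_1$ if necessary proves the lemma.
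\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{t:upper}
Assume $\mathbf{(S)}$ and $\mathbf{(B)}$. There is a constant $C$, depending only on the plant, such that \eqref{e:main} holds for all $r\ge0$ and $0<\alpha\le1$.
\end{theorem}
\begin{proof}
First take $u=0$, and let $t_0$ be the first time at which $|x|=2\delta$. By \eqref{e:local}, $\|x\|_t\le C\|d\|_t$ for $t\le t_0$, and $\|d\|_{t_0}\ge c$ if $t_0<\infty$. The discounted cost after $t_0$ is at most $e^{-\alpha t_0}R^2/\alpha$. With Lemma \ref{l:weight}, we obtain $\gamma_0(\alpha)^2\le C/\alpha$. This proves \eqref{e:main} for $r$ below any fixed constant, and shows that $\gamma_c(\alpha)<\infty$.

Now take $\gamma=1+\gamma_c(\alpha)$ and use \eqref{e:ctrl}. Let $t\le t_*$. If $|x|>2\delta$, then $|\hat x|>\delta>4\eps$, so $\kappa=1$. Hence the indicator in \eqref{e:local} is at most $\kappa|\hat x|^2/\delta^2$. Also $|u|^2\le2\kappa|U|^2+2\eps^2\kappa$. By \eqref{e:local}, \eqref{e:clock} and Lemmas \ref{l:rec} and \ref{l:store},
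\begin{equation}\label{e:cost}
\int_0^t(|z|^2+\varrho)\le C\int_0^t(\kappa|\hat z|^2+|d|^2).
\end{equation}
The gain inequality for $K$, written in the real time $\tau$, reads
\[
\int_0^te^{-\alpha s(\tau)}\kappa|\hat z|^2d\tau\le\gamma^2\int_0^te^{-\alpha s(\tau)}\kappa|\hat d|^2d\tau .
\]
The weight $e^{-\alpha(\tau-s(\tau))}$ is nonincreasing because $\kappa\le1$. By Lemma \ref{l:weight}, we may replace $e^{-\alpha s(\tau)}$ by $e^{-\alpha\tau}$ on both sides. The same lemma inserts the weight $e^{-\alpha\tau}$ into \eqref{e:cost} and into the first bound of Lemma \ref{l:store}. Combining the three inequalities, we get
\begin{equation}\label{e:before}
\int_0^te^{-\alpha\tau}(|z|^2+\varrho)\,d\tau\le C\gamma^2\int_0^te^{-\alpha\tau}|d|^2d\tau,\qquad t\le t_* .
\end{equation}
If $t_*<\infty$, the left side at $t=t_*$ is at least $e^{-\alpha t_*}\Lambda$. On the other hand, $\mathbf{(B)}$ and $q\le\Lambda+1$ give
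\[
\int_{t_*}^\infty e^{-\alpha\tau}|z|^2d\tau\le e^{-\alpha t_*}\bigl(R^2/\alpha+\Lambda+1\bigr).
\]
Thus the squared gain of \eqref{e:ctrl} is at most $C\gamma^2(1+1/(\alpha\Lambda))$. Its order is $n+2+l(M+1)\le e^{C_2\Lambda}$, where $C_2\ge1$ depends only on the plant. For $r\ge e^{C_2}$, choose $\Lambda=(\log r)/C_2$.
\end{proof}

\section{A polynomial plant}\label{s:plant}
In this section, we construct the extremal plant and show that $\gamma_c$ is bounded for it.

\subsection{The system}
The plant contains two copies of one system. The leader $(v,y)\in\R\times\R^3$ is driven by the disturbance, and the follower $(\bar v,\bar y)\in\R\times\R^3$ is driven by the control. The copies run at speeds $a$ and $b$, and $\beta$ is the lag of the follower. Three modes $m_1,m_2,m_3$ let the disturbance stop the leader, stop the follower, and feed their mismatch into an alarm $\zeta$. Put
\begin{gather*}
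\mu_i=m_i^2(2-m_i^2),\qquad a=(1-\mu_1)(1-\beta),\qquad b=(1-\mu_2)(a+\beta),\\
\Phi(v,y)=(v-y_1,\ y_1^2-2y_2,\ v^2-2y_3),\qquad\Delta=|y-\bar y|^2-6\beta^2 .
\end{gather*}
With $x=(m,\beta,v,y,\bar v,\bar y,\zeta)\in\R^{13}$, $u\in\R$ and $d=(d_0,d_1,d_2,d_3)$, the plant is
\begin{equation}\label{e:plant}
\begin{aligned}
\dot m_i&=-m_i+(2-m_i^2)d_i\quad(i=1,2,3),&\dot\beta&=a-b,\\
\dot v&=-av+a(1-v^2)d_0,&\dot y&=a\,\Phi(v,y),\\
\dot{\bar v}&=-b\bar v+(1-\bar v^2)u,&\dot{\bar y}&=b\,\Phi(\bar v,\bar y),\\
\dot\zeta&=-\zeta(1-\zeta)^2+\mu_3(2\zeta+\Delta).
\end{aligned}
\end{equation}
Note that
\begin{equation}\label{e:beta}
\dot\beta=-\beta+\mu_2(a+\beta).
\end{equation}

\begin{lemma}\label{l:box}
For all inputs, the solution of \eqref{e:plant} from the origin stays in the box $\mathcal X$ given by
\[
|m_i|\le\sqrt2,\quad0\le\beta\le1,\quad v,\bar v,y_1,\bar y_1\in[-1,1],\quad y_2,y_3,\bar y_2,\bar y_3\in[0,\tfrac12],\quad|\zeta|\le4 .
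\]
On $\mathcal X$ we have $\mu_i,a,b,a+\beta\in[0,1]$, $|\Phi|^2\le6$ and $|\Delta|\le6$. The matrix $A$ is Hurwitz. In particular, $\mathbf{(S)}$ and $\mathbf{(B)}$ hold.
\end{lemma}
\begin{proof}
The inequalities on $\mathcal X$ are immediate. Since $\frac d{dt}(2-m_i^2)\ge-2m_id_i(2-m_i^2)$, the quantity $2-m_i^2$ stays positive. Then \eqref{e:beta} keeps $\beta$ in $[0,1]$. The argument used for $m_i$ now applies to $1-v^2$ and $1-\bar v^2$. For the remaining variables, taken in order, the vector field does not point outward at the ends of the stated intervals. The linearization is triangular, with diagonal entries $-1$ and $-2$.
\end{proof}

Since $(A,B)$ is stabilizable and the state weight is positive definite, the undiscounted Hamiltonian matrix of the regulator problem is hyperbolic. So conditions $\mathbf{(C_1)}$--$\mathbf{(C_2)}$ of \cite{CWZ} hold.

\subsection{A controller with unlimited memory}

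\begin{prop}\label{p:replay}
For the plant \eqref{e:plant}, $\gamma_c(\alpha)\le C$ for all $\alpha\ge0$.
\end{prop}
\begin{proof}
The controller replays the input of the leader on the clock of the follower. The signals $m,\beta,a,b$ do not depend on $u$. Let $\sigma(t)=\int_0^ta$ and $\bar\sigma(t)=\int_0^tb$, so that $\bar\sigma=\sigma-\beta\le\sigma$. The formula $D(\sigma(t))=\int_0^tad_0$ defines an absolutely continuous function $D$ with $\int_0^{\sigma(t)}|D'|^2=\int_0^tad_0^2$. Set
\[
u(t)=\frac d{dt}D(\bar\sigma(t))=b(t)D'(\bar\sigma(t)).
\]
This controller is causal, and $\|u\|_t\le\|d_0\|_t$. To check continuity, write
\[
\int_0^tu=\int_0^t\mathbf 1_{\{\sigma(\tau)\le\bar\sigma(t)\}}\,a(\tau)\,d_0(\tau)\,d\tau .
\]
When $d$ converges in $L^2[0,t]$, the functions $a,\sigma,\bar\sigma$ converge uniformly. The bounded factor multiplying $d_0$ then converges pointwise, except possibly where $\sigma(\tau)=\bar\sigma(t)$ and $a(\tau)>0$. There is at most one such $\tau$, so the integral converges.

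Let $(\mathsf v,\mathsf y)$ solve $\mathsf v'=-\mathsf v+(1-\mathsf v^2)D'$ and $\mathsf y'=\Phi(\mathsf v,\mathsf y)$, starting from $0$. By uniqueness,
\[
(v,y)=(\mathsf v,\mathsf y)\circ\sigma,\qquad(\bar v,\bar y)=(\mathsf v,\mathsf y)\circ\bar\sigma .
\]
Since $|\mathsf y'|^2\le6$, we have $\Delta\le0$ at all times. Hence $\zeta\le0$, and $\frac d{dt}|\zeta|\le-|\zeta|+14\mu_3$. Also $\|m\|_t\le2\|d\|_t$, $\mu_i\le3|m_i|$ and $\dot\beta\le-\beta+\mu_2$. Therefore $\|(m,\beta,\zeta)\|_t\le C\|d\|_t$.

Each component of $(\mathsf v,\mathsf y)$ is the output of a stable first-order filter whose input is bounded by $|D'|$, $|\mathsf v|$ or $|\mathsf y_1|$. Thus
\[
\int_0^t\bigl(a|(v,y)|^2+b|(\bar v,\bar y)|^2\bigr)\le C\|d\|_t^2 .
\]
Finally, $a,b\ge\frac12$ unless $|m|^2+\beta^2\ge c$, and the state is bounded. Hence $\|z\|_t\le C\|d\|_t$ for all $t$. Lemma \ref{l:weight} gives \eqref{e:gain} for every $\alpha\ge0$.
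\end{proof}

\section{Lower bound on the controller order}\label{s:lower}
In this section, we show that a disturbance of energy $O(\log(r+2))$ sets off the alarm against any controller of order $r$. Fix such a controller for \eqref{e:plant}. Let $N=\max\{r+14,N_0\}$, where $N_0$ is a sufficiently large absolute constant, and put
\[
\eps=N^{-25},\qquad S=3\log(1/\eps),\qquad t_1=6+S,\qquad T=t_1+2S+2 .
\]

\subsection{A quadratic form of index $N$}
Here $\|\cdot\|$ is the norm of $L^2[0,1]$. Let $J\varphi(s)=\int_0^s\varphi$, and let
\[
e_j(s)=\sqrt2\cos\bigl((j-\tfrac12)\pi s\bigr),\qquad\lambda_j=\bigl((j-\tfrac12)\pi\bigr)^{-2},\qquad j\ge1 .
\]
The $e_j$ form an orthonormal basis, and $\|J\varphi\|^2=\sum_j\lambda_j\langle\varphi,e_j\rangle^2$. Define
\[
\mathcal Q(\varphi)=\|J\varphi\|^2-\lambda_{N+1}\|\varphi\|^2,\qquad\Pi\varphi=(\langle\varphi,e_j\rangle)_{j\le N}\in\R^N .
\]
Then
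\begin{equation}\label{e:form}
\mathcal Q(\varphi)>0\ \Longrightarrow\ \Pi\varphi\ne0,\qquad\quad|\Pi\varphi|\le\pi N\|J\varphi\| .
\end{equation}
For $\theta\in\mathbb S^{N-1}$, put
\[
\varphi_\theta(s)=N^{-10}\bigl(1-e^{-N^9s}\bigr)\sum_{j\le N}\theta_je_j(s).
\]
The sum has $L^2$ norm $1$, is bounded by $\sqrt{2N}$, and has derivative bounded by $\pi N\sqrt{2N}$. Hence $\varphi_\theta(0)=0$, $|\varphi_\theta|\le\frac12$, $|\varphi_\theta'|\le1$, and
\[
\Bigl\|N^{10}\varphi_\theta-\sum_{j\le N}\theta_je_j\Bigr\|\le N^{-4}.
\]
The form $\mathcal Q$ has norm at most $1$, and $\mathcal Q(\sum_j\theta_je_j)\ge\lambda_N-\lambda_{N+1}\ge2/(\pi^2N^3)$. Therefore
\begin{equation}\label{e:test}
\mathcal Q(\varphi_\theta)\ge N^{-24},\qquad|\Pi\varphi_\theta-N^{-10}\theta|\le N^{-14}.
\end{equation}

The plant measures both terms of $\mathcal Q$. Given $\ell>0$, let $Y[\varphi]$ solve
\[
Y'(\sigma)=\Phi\bigl(e^{-\sigma}\varphi(\sigma/\ell),Y(\sigma)\bigr),\qquad Y(0)=0,\qquad0\le\sigma\le\ell .
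\]
Variation of constants gives
\begin{equation}\label{e:end}
Y_1(\ell s)=\ell e^{-\ell s}J\varphi(s),\qquad Y_2(\ell)=\ell^3e^{-2\ell}\|J\varphi\|^2,\qquad Y_3(\ell)=\ell e^{-2\ell}\|\varphi\|^2 .
\end{equation}

\subsection{The test disturbances}
Let $\mathcal P=\{p=(p_2,p_3)\in[0,1]^2:p_2p_3=0\}$. This is an arc from $(0,1)$ to $(1,0)$. For $p\in\mathcal P$, let $m$ be the piecewise linear function with the following nodes, and let $m=0$ after $T$:
\[
\begin{array}{c|ccccccccccc}
t&0&1&2&3&4&5&6&t_1&t_1+1&T-1&T\\\hline
m_1&0&1&1&1&0&1&1&1&1&1&0\\
m_2&0&0&0&p_2&p_2&p_2&0&0&0&0&0\\
m_3&0&0&1&p_3&p_3&p_3&0&0&1&1&0
\end{array}
\]
It is produced by $d_i=(\dot m_i+m_i)/(2-m_i^2)$. The functions $\beta,a,b$ depend only on $p$. From \eqref{e:beta} we read off the following facts.
\begin{enumerate}
\item[(a)] $\beta=0$ on $[0,3]$, $a=b=0$ on $[1,3]$, and $a=0$ on $[5,T-1]$.
\item[(b)] If $p_2=0$, then $\beta\equiv0$ and $a\equiv b$. If $p_2=1$, then $b=0$ on $[3,5]$.
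\item[(c)] $\mu_3\beta=0$ on $[0,t_1]$, and $\beta\le e^{-S}=\eps^3$ on $[t_1,\infty)$.
\item[(d)] $\ell=\ell(p):=\int_3^5a$ is continuous in $p$, and $e^{-2}\le\ell\le2$.
\end{enumerate}
For (d), use $\dot\beta\le1-\beta$ and $\int_3^5(1-\mu_1)=16/15$.

From now on we start both clocks at time $3$, so that $\sigma(t)=\int_3^ta$ and $\bar\sigma(t)=\int_3^tb$. For $\theta\in\mathbb S^{N-1}$, let $d_0=0$ outside $[3,5]$, and on $[3,5]$ let
\[
d_0=\frac{e^{-\sigma}\varphi_\theta'(\sigma/\ell)}{\ell\,\bigl(1-e^{-2\sigma}\varphi_\theta(\sigma/\ell)^2\bigr)} .
\]
Then $(v,y)=0$ on $[0,3]$, and
\begin{equation}\label{e:leader}
v=e^{-\sigma}\varphi_\theta(\sigma/\ell),\qquad y=Y[\varphi_\theta](\sigma)\qquad\text{on }[3,T-1].
\end{equation}
The resulting disturbance $d^{\theta,p}$ satisfies $|d^{\theta,p}|\le C$, vanishes after $T$, and depends continuously on $(\theta,p)$ in $L^\infty$.

At $p=(0,1)$ the two copies run together and the alarm compares them throughout. At $p=(1,0)$ the follower starts only after the leader has finished. The next lemma shows that the alarm detects a mismatch of size $\eps$.

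\begin{lemma}\label{l:alarm}
Under $d^{\theta,p}$, either $\zeta(t)\ge1$ for all $t\ge T$, or all of the following hold:
\begin{enumerate}
\item[(i)] $|\bar y(3)|\le\eps$;
\item[(ii)] $|y(t_1)-\bar y(t_1)|\le\eps$;
\item[(iii)] $\int_3^5|y-\bar y|^2dt\le\eps^2$ in the case $p=(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (c), $\mu_3\Delta=\mu_3|y-\bar y|^2$ on $[0,t_1]$, and $\Delta\ge-6\eps^6$ afterwards. So the right side of the equation for $\zeta$ is always nonnegative at $\zeta=1$. Once $\zeta\ge1$, this remains true. Assume therefore that $\zeta<1$ on $[0,T]$. Wherever $\zeta\ge0$,
\begin{equation}\label{e:zeta}
\dot\zeta\ge(2\mu_3-1)\zeta+\mu_3\Delta .
\end{equation}
On $[0,t_1]$ we have $\zeta\ge0$, and hence $\zeta(t_1)\ge e^{-t_1}\int_0^{t_1}\mu_3|y-\bar y|^2$.

Suppose that (i) or (iii) fails. Since $y-\bar y=-\bar y(3)$ on $[1,3]$, in both cases $\zeta(t_1)\ge c\eps^5$. Then \eqref{e:zeta} gives $\zeta(t_1+1)\ge c\eps^5$, with a smaller $c$.

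Suppose that (ii) fails. On $[t_1,t_1+1]$, $y$ is constant and $\bar y$ moves by at most $\sqrt6\,\beta(t_1)\le\sqrt6\,\eps^3$. So $\Delta\ge\eps^2/2$ there, and $\zeta(t_1+1)\ge c\eps^2$.

In every case $\zeta(t_1+1)\ge c\eps^5$. On $[t_1+1,T-1]$ we have $\mu_3=1$, so $\dot\zeta\ge\zeta-6\eps^6$. This interval has length $2S$. Hence
\[
\zeta(T-1)\ge(c\eps^5-6\eps^6)\,\eps^{-6}>1
\]
for large $N_0$, which is a contradiction.
\end{proof}

\subsection{The degree argument}

\begin{prop}\label{p:alarm}
For every controller of order $r$ for \eqref{e:plant}, there are $T\le C\log(r+2)$ and a disturbance with $|d|\le C$, vanishing after $T$, such that $\zeta(t)\ge1$ for all $t\ge T$.
\end{prop}
\begin{proof}
Suppose that no $d^{\theta,p}$ has this property. Then (i)--(iii) of Lemma \ref{l:alarm} hold for all $(\theta,p)$.

\emph{Step 1. The response of the follower.} Define $\bar\varphi=\bar\varphi_{\theta,p}\in L^2[0,1]$ by
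\[
\bar\varphi(\bar\sigma(t)/\ell)=e^{\bar\sigma(t)}\bar v(t),\qquad3\le t\le t_1,
\]
and by $\bar\varphi=0$ on the rest of $[0,1]$. This defines $\bar\varphi$ almost everywhere, because $\bar\sigma$ is continuous and nondecreasing. Let $\Psi(\theta,p)=\Pi\bar\varphi$. Its components are
\begin{equation}\label{e:Psi}
\Psi_j(\theta,p)=\frac1\ell\int_3^{t_1}e_j(\bar\sigma/\ell)\,e^{\bar\sigma}\,b\,\bar v\,dt .
\end{equation}
Closed-loop solutions depend continuously on the disturbance, so $\Psi$ is continuous on $\mathbb S^{N-1}\times\mathcal P$.

\emph{Step 2. $\Psi$ has no zero.} By (i) and Gronwall's inequality in the variable $\bar\sigma\in[0,2]$,
\begin{equation}\label{e:follower}
|\bar y(t)-Y[\bar\varphi](\bar\sigma(t))|\le C\eps,\qquad3\le t\le t_1 .
\end{equation}
Moreover, $\sigma(t_1)=\ell$ and $\ell-\bar\sigma(t_1)=\beta(t_1)\le\eps^3$. So (ii) and \eqref{e:leader} give $|Y[\varphi_\theta](\ell)-Y[\bar\varphi](\ell)|\le C\eps$. By \eqref{e:end} and \eqref{e:test},
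\[
\mathcal Q(\bar\varphi)\ge\mathcal Q(\varphi_\theta)-C\eps\ge N^{-24}-CN^{-25}>0 .
\]
Thus $\Psi(\theta,p)\ne0$ by \eqref{e:form}. As $\mathcal P$ is an arc, the maps $\Psi(\cdot,p):\mathbb S^{N-1}\to\R^N\setminus\{0\}$ all have the same degree.

\emph{Step 3. At $p=(0,1)$ the degree is one.} Here $\bar\sigma=\sigma$ and $\dot\sigma\le1$. By (iii), \eqref{e:leader}, \eqref{e:follower} and the first formula in \eqref{e:end}, we have $\|J(\varphi_\theta-\bar\varphi)\|\le C\eps$. Then \eqref{e:form} and \eqref{e:test} give
\[
|\Psi(\theta,p)-N^{-10}\theta|\le N^{-14}+CN\eps<N^{-10}.
\]
So the straight-line homotopy from $\Psi(\cdot,p)$ to $\theta\mapsto N^{-10}\theta$ avoids $0$.

\emph{Step 4. At $p=(1,0)$ the degree is zero.} Here $b=0$ on $[3,5]$, so the integral in \eqref{e:Psi} runs over $[5,t_1]$. On this interval the disturbance and the weight multiplying $\bar v$ do not depend on $\theta$. Hence $\Psi(\theta,p)=\Xi(Z(\theta))$, where
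\[
Z(\theta)=(x(5),\eta(5))\in\R^{13+r}
\]
and $\Xi$ is obtained by solving the closed loop from time $5$ and integrating $\bar v$ against that weight. The map $\Xi$ is continuous on the open set of states whose solution exists up to $t_1$. Let $\mathcal U$ be the open subset on which $\Xi\ne0$. Then $\Psi(\cdot,p)$ factors continuously as
\[
\mathbb S^{N-1}\xrightarrow{\ Z\ }\mathcal U\xrightarrow{\ \Xi\ }\R^N\setminus\{0\}.
\]
An open subset of $\R^\nu$ has zero singular homology in all degrees at least $\nu$ \cite[Proposition 3.29]{Hat}. Since $N-1\ge13+r$, we get $H_{N-1}(\mathcal U;\mathbb Z)=0$. So the degree is zero, which contradicts Steps 2 and 3.
\end{proof}

\begin{theorem}\label{t:lower}
The polynomial plant \eqref{e:plant} satisfies $\mathbf{(S)}$ and $\mathbf{(B)}$. There are absolute constants $c,C>0$ such that, for all $r\ge0$ and $0<\alpha\le1$, we have $\gamma_c(\alpha)\le C$ and
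\begin{equation}\label{e:law}
c\Bigl(1+\frac1{\alpha\log(r+2)}\Bigr)\le\gamma_r(\alpha)^2\le C\Bigl(1+\frac1{\alpha\log(r+2)}\Bigr).
\end{equation}
Without discount, $\gamma_c(0)<\infty$, while $\gamma_r(0)=\infty$ for every $r$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{l:box}, Proposition \ref{p:replay} and Theorem \ref{t:upper}. Let a controller of order $r$ have gain at most $\gamma$. The disturbance of Proposition \ref{p:alarm} gives
\[
\int_T^\infty e^{-\alpha t}dt\le C\gamma^2T,\qquad T\le C\log(r+2).
\]
This is impossible for $\alpha=0$. If $0<\alpha\log(r+2)\le1$, it gives $\gamma^2\ge c/(\alpha\log(r+2))$. In all cases $\gamma\ge c$, because the test disturbances are bounded and produce $m_1(t)=t$ on $[0,1]$. Together these bounds prove \eqref{e:law}.
\end{proof}

Thus, for every $\gamma$ above an absolute constant and every $0<\alpha\le1$, the least order $r$ of a controller for \eqref{e:plant} with gain at most $\gamma$ satisfies
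\[
\log(r+2)\asymp1+\frac1{\alpha\gamma^2}.
\]

\begin{remark}\label{r:unbounded}
Theorem \ref{t:upper} is false without $\mathbf{(B)}$. Add to \eqref{e:plant} a state $\rho$ with $\dot\rho=-\rho+\vartheta(\zeta)(3\rho+1)$, where $\vartheta:\R\to[0,1]$ is smooth, vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Then $\mathbf{(S)}$ still holds. The controller of Proposition \ref{p:replay} keeps $\rho=0$, so $\gamma_c\le C$. A controller of order $r$ for the new plant is one of order $r+1$ for \eqref{e:plant}. By Proposition \ref{p:alarm}, some disturbance of finite energy makes $\rho$ grow like $e^{2t}$. Hence $\gamma_r(\alpha)=\infty$ for all $r$ and all $0\le\alpha\le1$.
\end{remark}

\subsection{Consequence for the discounted HJI equation}
With identity weights, the equation studied in \cite{CWZ} is
\begin{equation}\label{e:HJI}
V_x^Tf+\frac1{4\gamma^2}|k^TV_x|^2-\frac14|g^TV_x|^2-\alpha V+|x|^2=0 .
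\end{equation}

\begin{corollary}\label{c:HJI}
There are absolute constants $c,C>0$ such that the following holds for the plant \eqref{e:plant} whenever $0<\alpha\le1$ and $C<\gamma<c\alpha^{-1/2}$. Some controller of finite order has gain at most $\gamma$, but no controller of order $0$ does. Moreover, \eqref{e:HJI} has no nonnegative $C^1$ solution with $V(0)=0$ on a neighborhood of $\mathcal X$.
\end{corollary}
\begin{proof}
The statements on controllers follow from \eqref{e:law}. Suppose that $V$ is such a solution. Put $u^*=-\frac12g^TV_x$ and $d^*=\frac1{2\gamma^2}k^TV_x$. Given $\nu>0$, choose a smooth static feedback $\tilde u$ with $|\tilde u-u^*|^2\le\nu$ on $\mathcal X$. Completing squares as in \cite[Section 5]{CWZ}, along the closed loop we have
\[
\dot V-\alpha V+|z|^2-\gamma^2|d|^2=|\tilde u-u^*|^2-\gamma^2|d-d^*|^2\le\nu .
\]
Multiply by $e^{-\alpha t}$ and integrate, using the disturbance of Proposition \ref{p:alarm} for $\tilde u$. Since $r=0$, its duration and energy are bounded independently of $\nu$. We obtain $c/\alpha\le C\gamma^2+\nu/\alpha$. Letting $\nu\to0$ gives $\gamma\ge c\alpha^{-1/2}$.
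\end{proof}

\section{Conclusion}
For smooth plants with stabilizable linearization and bounded reachable set, we have determined the worst-case cost of limiting a continuous controller to $r$ internal states. Up to constants depending on the plant, the squared gain is multiplied by $1+1/(\alpha\log(r+2))$. The static designs produced by the stable manifold method can therefore lose a factor of order $\alpha^{-1/2}$ once the differentiability assumption is removed. In the worst case, removing this loss takes exponentially many states in $1/\alpha$.

Two questions are left open. Theorem \ref{t:upper} loses a constant factor, and we have not determined the order needed to come within a factor $1+\eps$ of $\gamma_c$. Also, our example amplifies very small mismatches, and its disturbance does not enter every state equation. A much smaller order may suffice when $k(x)$ has rank $n$, as it does in the Allen-Cahn example of \cite{CWZ}.

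\end{document}
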